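# Two Replicas Suffice: Additive Test Scores for Comparing, Balancing and Selecting Teams

Claude

*Autonomous unpublished manuscript*

**Abstract** – We ask how much of a team's output is determined by the sum of its members' test scores. Individual performances are independent non-negative random variables. The production function is any symmetric monotone function that one member can change by at most 1; submodularity is not assumed. A two-replica test records whether two independent attempts by an individual clear two given thresholds. We show that if the total scores of two teams of size $k$ differ by at most $\eta$ on every such test, and by at most $\alpha$ on every single-attempt threshold test, then their expected outputs differ by at most $\alpha+O(\sqrt{\eta+\log k}\,\log^3k)$, for all these production functions at once. One replica can leave a gap of order $\sqrt k$, and any fixed number of replicas can leave a gap of order $\log k$. The proof rests on the localization of electrical flows. For explicitly given finite distributions we derive two algorithms. The first splits any pool of $mk$ individuals, in polynomial time, into $m$ teams whose expected outputs agree within $O(\log^5k)$ for all these production functions. The second selects, from $n$ candidates, a team within an additive error $r$ of the optimum in time $n^{O((k/r)\log^2k)}$, up to polynomial factors, for $C\log^8k\le r\le k$. When the production function is a black box, $\exp(\Omega(k/r))$ evaluations are necessary.

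**Keywords:** Team Performance, Test Scores, Matchmaking, Coupling, Electrical Flows, Discrepancy

## 1 Introduction

Organizations evaluate people one at a time and then employ them in groups. The theory of test scores asks what is lost in doing so. Kleinberg and Raghu [KR15] showed that a suitable individual test selects a team within a constant factor of the best when output is the sum of the top few performances. Vojnović and Yun [VY16] extended this to a class of submodular production functions. Their tool is the *replication test score*, which evaluates an individual through $k$ independent copies of himself or herself, where $k$ is the team size.

These tests are designed for one production function, their analysis uses diminishing returns, and they determine the value of a team only up to a constant factor. A gaming platform that forms evenly matched teams needs much finer accuracy. So does a firm that compares two strong teams for tasks it does not yet know. We therefore ask: *is there a fixed collection of individual tests whose team totals determine what the team will produce, whatever the task?*

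It helps to measure accuracy in members. Suppose that one member can change the output by at most 1. The output then ranges over an interval of length at most $k$, and its standard deviation is $O(\sqrt k)$. A constant-factor guarantee permits an error of order $k$. We will see that tests based on one attempt can leave an error of order $\sqrt k$, which is as large as the random fluctuation of the output. A second attempt reduces the error to a power of $\log k$.

**Summary of Main Contributions** All results concern independent scalar performances and symmetric monotone production functions. Bounds on expected output also assume the unit bound on individual influence. The algorithms assume finitely supported, explicitly given distributions.

Our main result, Theorem 1, compares two teams whose total scores differ by at most $\alpha$ on one-replica threshold tests and by at most $\eta$ on two-replica threshold tests. Their performances can be coupled so that, with high probability, the two sorted lists interlace up to a shift of

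$$\alpha+O\big(\sqrt{\eta+\log k}\,\log^3k\big)$$

positions. The same quantity bounds the difference in expected output. The tests do not depend on the production function, and the distributions are arbitrary. Theorem 2 shows that the terms $\alpha$ and $\sqrt\eta$ are needed, and that no fixed number of replicas gives an error $o(\log k)$.

Theorem 1 turns a comparison over all production functions into linear inequalities in the membership vector of a team. We use this in two ways.

1. Any pool of $mk$ individuals can be divided, in deterministic polynomial time, into $m$ teams that are equal up to $O(\log^5k)$ members for every production function. An imbalance of order $\log k$ can be unavoidable (Theorem 3).
2. For $C\log^8k\le r\le k$, a team within $r$ of the optimum can be found in a list of $n^{O((k/r)\log^2k)}$ teams that is computed without knowing the production function (Theorem 4). Every black-box algorithm needs $\exp(\Omega(k/r))$ evaluations, already for $n\le k^2$ (Theorem 5). For pools of polynomial size, this determines the exponent of the team selection problem up to logarithmic factors.

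The bounds are additive and asymptotic. They are informative for large teams in which many members contribute. They say nothing new about the best-shot function, whose whole range is the influence of one member.

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 proves the main theorem and its tightness. Section 5 contains the algorithms and their lower bounds, and Section 6 concludes. An auxiliary coupling lemma is proved in Appendix A.

## 2 Related Work

The results of [KR15] and [VY16] were extended to several teams in [SVY21] and to budget constraints in [LVY23]. Vojnović and Wang [VW22] approximate the value of every team within a constant factor by discretizing each distribution, for subadditive or submodular functions satisfying further conditions. Approximation schemes are known for particular objectives, including the expected maximum [MNPR20], [SS21] and sums of top order statistics [Liu26]. These multiplicative guarantees exploit the structure of the objective and are complementary to ours.

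Matching moments is an established way to compare sums of independent variables. It gives covers in total variation for sums of indicators [DP15] and for Poisson multinomial distributions [DDKT16], [DKS16]. Those bounds deteriorate at least polynomially with the number of possible outcomes. We use a weaker distance, suited to monotone functions, and our bound does not depend on that number.

Gaussian coupling of an empirical process with logarithmic error goes back to Komlós, Major and Tusnády [KMT75], for identically distributed samples. We need a version for differing distributions (Lemma 2). We derive it from the martingale embedding method of Eldan, Mikulincer and Zhai [EMZ20] and claim no novelty for that step. It handles teams whose scores agree exactly, but exact agreement cannot in general be arranged.

The main new step is Proposition 2, which couples the Gaussian limits of two teams whose scores agree only approximately. Entrywise closeness of covariance matrices is known to control the distribution of a Gaussian maximum [CCK15]. It does not in general give a comparably accurate coupling of the whole vectors. We show that it does for the covariance matrices of teams. We use the theorem of Schild, Rao and Srivastava [SRS18] on electrical flows, which was later sharpened in [GNS26].

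Our rounding is the Beck–Fiala method [BF81] with the usual dyadic decomposition. Enumerating a small representative sample of an unknown solution is familiar from [LMM03]. The two logarithmic lower bounds use the idea behind the Erdős–Rényi law [ER70] and the three permutations of [NNN12].

Table 1: Largest difference in expected output between two teams of size $k$ with equal total scores, over symmetric monotone production functions with unit influence.

| Replicas per test | Lower bound | Upper bound |
|---|---|---|
| 1 | $\Omega(\sqrt k)$ | $\tilde O(\sqrt k)$ |
| 2 | $\Omega(\log k)$ | $O(\log^{7/2}k)$ |
| any fixed $p>2$ | $\Omega_p(\log k)$ | $O(\log^{7/2}k)$ |

## 3 Teams, Production Functions and Test Scores

Throughout, $k\ge3$ and logarithms are natural. The letters $C$ and $c$ denote positive absolute constants whose values may change. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|M|$ for the entrywise absolute value of a matrix $M$.

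**Stochastic Model of Team Production** The individuals in a pool $N=\{1,\dots,n\}$ have independent performances $X_1,\dots,X_n\in\mathbf R_+$. A *production function* is a Borel function $f:\mathbf R_+^k\to\mathbf R_+$ that is symmetric and non-decreasing in each coordinate. It has *unit influence* if changing one coordinate changes its value by at most 1. The utility of a team $S$ of size $k$ is $u_f(S)=\mathbf E[f(X_S)]$. The *gap* between two such teams is

$$\Delta(A,B)=\sup_f|u_f(A)-u_f(B)|,$$

where $f$ ranges over production functions with unit influence.

For performances in $[0,1]$, this class contains the catalogue of [VY16], provided that total production uses a 1-Lipschitz function and the CES parameter is at least 1. It also contains functions with complementarities. Two examples are $\sum_jw_jx_{(j)}$, for order statistics $x_{(j)}$ and arbitrary weights $w_j\in[0,1]$, and the number of disjoint crews that can be formed when each crew needs a prescribed mix of performance levels.

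**Test Scores** A $p$-replica test gives individual $i$ the score $\mathbf E[\psi(X_i^{(1)},\dots,X_i^{(p)})]$, where $\psi$ is bounded and its arguments are independent copies of $X_i$. We use the threshold tests

$$a_i(t)=\mathbf{Pr}[X_i\ge t],\qquad b_i(s,t)=\mathbf{Pr}[X_i^{(1)}\ge s,\ X_i^{(2)}\ge t]=a_i(s)a_i(t).$$

The totals of a team are $a_S=\sum_{i\in S}a_i$ and $b_S=\sum_{i\in S}b_i$. For $y\in[0,1]^n$, put $a_y=\sum_iy_ia_i$ and $b_y=\sum_iy_ib_i$. Since $a_i(t)=b_i(0,t)$, one-replica tests are among the two-replica tests. Although $a_i$ determines $b_i$, the total $a_S$ does not determine $b_S$. The second total distinguishes a team of erratic members from a team of consistent but unequal ones.

**Rank Distance** For $x,x'\in\mathbf R_+^k$, let

$$\nu_x(t)=|\{j:x_j\ge t\}|,\qquad d(x,x')=\sup_t|\nu_x(t)-\nu_{x'}(t)|.$$

Let $x^{-r}$ be the vector $x$ with its $r$ largest entries replaced by zero, or the zero vector if $r\ge k$.

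**Lemma 1** *If $d(x,x')\le r$ for an integer $r$, then $f(x^{-r})\le f(x')$ for every production function $f$. If $f$ has unit influence, then $|f(x)-f(x')|\le d(x,x')$.*

**Proof** For $t>0$ we have $\nu_{x^{-r}}(t)=(\nu_x(t)-r)^+\le\nu_{x'}(t)$. Hence $x^{-r}\le x'$ coordinatewise once both vectors are sorted. Unit influence gives $f(x)\le f(x^{-r})+r$, and the roles of $x$ and $x'$ can be exchanged. ■

**A Uniform Scale** We will twice use the standard distributional transform. Take finitely many individuals with positive weights. Let $F$ be the weighted average of their distribution functions and $Q$ its quantile function. With $V_i$ independent and uniform on $[0,1]$, put

$$Y_i=F(X_i-)+V_i\,\big(F(X_i)-F(X_i-)\big).$$

This has the following properties.

(U1) The weighted average of the laws of the $Y_i$ is uniform on $[0,1]$.

(U2) $X_i=Q(Y_i)$ almost surely, and $a_i(t)=\mathbf{Pr}[Y_i\ge F(t-)]$.

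(U3) For $v\in(0,1)$, we have $\mathbf{Pr}[Y_i\ge v]=\lambda a_i(t)+(1-\lambda)a_i(t+)$, where $t=Q(v)$ and $\lambda\in[0,1]$ do not depend on $i$.

## 4 Two-Replica Test Scores and Their Guarantee

**Theorem 1** *Let $A$ and $B$ be teams of $k$ individuals with independent performances. Put*

$$\alpha=\|a_A-a_B\|_\infty,\qquad\eta=\|b_A-b_B\|_\infty,\qquad r=\alpha+C\sqrt{\eta+\log k}\,\log^3k,$$

*where $C$ is a sufficiently large absolute constant. There is a coupling of $X_A$ and $X_B$ under which $d(X_A,X_B)\le r$ with probability at least $1-k^{-2}$. Moreover, $\Delta(A,B)\le r$.*

By Lemma 1, the coupling also gives a statement that needs no bound on influence.

**Corollary 1** *In the setting of Theorem 1, every production function $f$ and every $z$ satisfy*

$$\mathbf{Pr}[f(X_A)\ge z]\ \ge\ \mathbf{Pr}\big[f\big(X_B^{-\lceil r\rceil}\big)\ge z\big]-k^{-2}.$$

To prove the theorem, we replace the threshold counts of each team by a Gaussian vector and then couple the two Gaussian vectors. We begin with the second step.

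### 4.1 Comparing Gaussian Vectors through an Electrical Network

Call a matrix indexed by $\{1,\dots,K-1\}$ an *interval matrix* if it has the form

$$\Sigma=\sum_{0\le p<q\le K-1}c_{pq}\,\mathbf 1_{(p,q]}\mathbf 1_{(p,q]}^\top,\qquad c_{pq}\ge0.\tag{1}$$

These matrices arise from teams. Let $Z_1,\dots,Z_k$ be independent with values in $\{0,\dots,K-1\}$, and let $M(t)=|\{i:Z_i\ge t\}|$ for $1\le t<K$. The covariance matrix of a random vector $\xi$ equals $\frac12\mathbf E[(\xi-\xi')(\xi-\xi')^\top]$, where $\xi'$ is an independent copy. Applying this to each individual shows that $\mathrm{Cov}(M)$ has the form (1), with $c_{pq}=\sum_i\mathbf{Pr}[Z_i=p]\,\mathbf{Pr}[Z_i=q]$.

We use the following known result.

**Proposition 1 ([SRS18], Theorem 1.5)** *Consider a connected graph on $v\ge2$ vertices in which edge $e$ has conductance $c_e>0$ and signed incidence vector $\beta_e$. Let $L=\sum_ec_e\beta_e\beta_e^\top$ and $\Pi_{ee'}=\sqrt{c_ec_{e'}}\,\beta_e^\top L^+\beta_{e'}$. Then $\big\||\Pi|\big\|\le C\log^2v$.*

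**Proposition 2** *Let $\Sigma$ and $\Sigma'$ be interval matrices whose entries differ by at most $\varepsilon$. There are centred jointly Gaussian vectors $G$ and $G'$, with covariances $\Sigma$ and $\Sigma'$, such that*

$$\max_t\mathbf E[(G_t-G'_t)^2]\le C\varepsilon\log^5K.$$

**Proof** We may assume $\varepsilon>0$.

*Step 1: reduction to a weighted average.* The cross-covariance matrices of jointly Gaussian couplings form a compact convex set, and each $\mathbf E[(G_t-G_t')^2]$ is affine on this set. By the minimax theorem, it suffices to find, for each probability vector $w$, a coupling with

$$\sum_tw_t\mathbf E[(G_t-G'_t)^2]\le C\varepsilon\log^5K.$$

By continuity we may take all $w_t>0$. Put

$$W=\mathrm{diag}(w),\qquad P=W^{1/2}\Sigma W^{1/2},\qquad P'=W^{1/2}\Sigma'W^{1/2}.$$

For a standard Gaussian vector $g$, take $G=W^{-1/2}P^{1/2}g$ and $G'=W^{-1/2}P'^{1/2}g$. The weighted error is then $\|P^{1/2}-P'^{1/2}\|_F^2$.

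*Step 2: reduction to resolvents.* For $z>0$, let

$$R_z=z(P+zI)^{-1},\qquad R'_z=z(P'+zI)^{-1},\qquad U_z=R_z-R'_z.$$

For $\lambda>\lambda'\ge0$,

$$\int_0^\infty\Big(\frac z{\lambda+z}-\frac z{\lambda'+z}\Big)^2dz\ge\int_0^\infty\frac{(\lambda-\lambda')^2z^2}{(\lambda+z)^4}\,dz=\frac{(\lambda-\lambda')^2}{3\lambda}\ge\frac{(\sqrt\lambda-\sqrt{\lambda'})^2}3.$$

Let $(\lambda_i,v_i)$ and $(\lambda_j',v_j')$ be orthonormal eigensystems of $P$ and $P'$. Every function $\phi$ satisfies

$$\|\phi(P)-\phi(P')\|_F^2=\sum_{i,j}\langle v_i,v_j'\rangle^2\big(\phi(\lambda_i)-\phi(\lambda_j')\big)^2.$$

It follows that

$$\|P^{1/2}-P'^{1/2}\|_F^2\le3\int_0^\infty\|U_z\|_F^2\,dz.\tag{2}$$

*Step 3: the electrical network.* Fix $z$ and build a network on $\{0,\dots,K-1\}$. Join $t-1$ to $t$ by a *path edge* of conductance $z/w_t$. Whenever $c_{pq}>0$ in (1), join $p$ to $q$ by an additional edge of conductance $c_{pq}$.

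Let $D$ be the difference operator, $(D\psi)_t=\psi(t)-\psi(t-1)$. Since $\mathbf 1_{(p,q]}^\top D\psi=\psi(q)-\psi(p)$, the Laplacian of the network is

$$L=D^\top(zW^{-1}+\Sigma)D.$$

The matrix $D$ has full row rank, so $DL^+D^\top=(zW^{-1}+\Sigma)^{-1}$. The principal submatrix of $\Pi$ on the path edges is therefore

$$zW^{-1/2}(zW^{-1}+\Sigma)^{-1}W^{-1/2}=R_z.$$

Parallel edges can be removed by replacing each additional edge with two edges in series of twice the conductance. This leaves the submatrix unchanged and uses at most $K^2$ vertices. The same construction applies to $\Sigma'$. Proposition 1 now gives

$$\big\||R_z|\big\|\le\Lambda,\qquad\big\||R'_z|\big\|\le\Lambda,\qquad\text{where }\Lambda=C\log^2K.\tag{3}$$

*Step 4: the entrywise bound.* We have $(P'+zI)U_z=(P'-P)R_z$. Let $\omega$ be the unit vector with entries $\sqrt{w_t}$, so that $|P'-P|\le\varepsilon\omega\omega^\top$ entrywise. By (3),

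$$z\|U_z\|_F^2\le\mathrm{tr}\big(U_z(P'+zI)U_z\big)=\mathrm{tr}\big(U_z(P'-P)R_z\big)\le\varepsilon\big\langle|U_z|\omega,\,|R_z|\omega\big\rangle\le2\varepsilon\Lambda^2.$$

We use this bound for $\varepsilon/K\le z\le\varepsilon$. For smaller $z$, we use $\|U_z\|\le1$, which gives $\|U_z\|_F^2\le K$. For larger $z$, we use $\|U_z\|_F\le\|P'-P\|_F/z\le\varepsilon/z$. The integral in (2) is thus at most $\varepsilon+2\varepsilon\Lambda^2\log K+\varepsilon$. ■

The interval structure is essential. Let $\Sigma=I_{2m}$, and let $\Sigma'$ be the Gram matrix of the standard basis of $\mathbf R^m$ together with a normalized Hadamard basis. The entries differ by at most $m^{-1/2}$. However, $G'$ lies in a subspace of dimension $m$, so every coupling has a coordinate with mean squared error at least $1/2$.

### 4.2 Proof of Theorem 1

The following auxiliary lemma is proved in Appendix A.

**Lemma 2** *Let $K$ be a power of two with $2k\le K<4k$. Let $M$ be the vector of threshold counts of $k$ independent variables with values in $\{0,\dots,K-1\}$. Then $M$ can be coupled with a centred Gaussian vector $G$ of the same covariance so that*

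$$\|M-\mathbf EM-G\|_\infty\le C\log^{7/2}k$$

*with probability at least $1-k^{-2}/5$.*

Pass to the uniform scale, giving equal weight to the $2k$ places in $A$ and $B$. By (U3), every difference of total scores on this scale is a convex combination of limits of differences on the original scale. The bounds $\alpha$ and $\eta$ therefore remain valid. By (U2) and the monotonicity of $Q$, we have $d(X_A,X_B)\le d(Y_A,Y_B)$ under any coupling.

Take $K$ as in Lemma 2 and let $Z_i=\lfloor KY_i\rfloor$. Let $M_A$ and $M_B$ be the vectors of threshold counts of the $Z_i$ in the two teams. Their means differ by at most $\alpha$ in each coordinate. Their covariances are interval matrices with entries

$$\sum_i\Big(\mathbf{Pr}[Z_i\ge\max(s,t)]-\mathbf{Pr}[Z_i\ge s]\,\mathbf{Pr}[Z_i\ge t]\Big),$$

so they differ entrywise by at most $\alpha+\eta\le2\eta$.

Couple $M_A$ with $G_A$, and $M_B$ with $G_B$, by Lemma 2. Couple $G_A$ with $G_B$ by Proposition 2. Glue these couplings along their common marginals, and draw the performances of each team from their conditional law given its counts. By the Gaussian tail bound and a union bound,

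$$\|G_A-G_B\|_\infty\le C\sqrt\eta\log^3k$$

except with probability $k^{-2}/5$.

It remains to account for the discretization. By (U1), the number of members of one team with a given value of $Z_i$ is a sum of independent indicators with mean at most 1. It reaches $j$ with probability at most $1/j!$. For each team, all these numbers are therefore at most $C\log k$, except with probability $k^{-2}/5$. In that case $d(Y_A,Y_B)\le\|M_A-M_B\|_\infty+C\log k$.

Outside the five exceptional events,

$$d(X_A,X_B)\le\alpha+C\sqrt\eta\log^3k+C\log^{7/2}k.$$

This proves the first claim. Since $d\le k$ always, Lemma 1 gives the second after enlarging $C$. ■

### 4.3 Tightness

**Theorem 2** *The following claims hold for teams of size $k$.*

1. *Every pair of teams satisfies $\Delta(A,B)\ge\|a_A-a_B\|_\infty$.*
2. *For every integer $1\le h\le k/2$, there are teams with equal totals on all one-replica tests, with $\|b_A-b_B\|_\infty=h/2$, and with $\Delta(A,B)\ge c\sqrt h$.*
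3. *For every fixed $p$ and all sufficiently large $k$, there are teams with equal totals on all $p$-replica tests and with $\Delta(A,B)\ge c_p\log k$, where $c_p>0$.*

**Proof of Claim 1** Take $f(x)=\nu_x(t)$.

**Proof of Claim 2** Let $A$ contain $2h$ individuals whose performance is uniform on $\{0,1\}$. Let $B$ contain $h$ individuals whose performance is always 1. Fill both teams with individuals of performance 0. The statements about scores are immediate. For $f(x)=\min\{\nu_x(1),h\}$, which here is the top-$h$ function,

$$u_f(B)-u_f(A)=\mathbf E\big[(h-\mathrm{Bin}(2h,1/2))^+\big]\ge c\sqrt h.$$

**Proof of Claim 3** Put

$$h=\Big\lfloor\frac{\log k}{2^{p+1}\log(p+1)}\Big\rfloor,\qquad m=\Big\lfloor\frac k{2^ph}\Big\rfloor.$$

Each team consists of $m$ blocks of $2^ph$ members and is filled up with individuals of performance 0. A member of block $g$ performs $2g+1$ on success and $2g$ otherwise. For $0\le j\le p+1$, a block has $h\binom{p+1}j$ members with success probability $j/(p+1)$, where team $A$ uses the odd $j$ and team $B$ the even $j$.

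Within a block, a $p$-replica score is a polynomial of degree at most $p$ in the success probability. Its finite difference of order $p+1$ vanishes, so the totals of the two teams agree.

The function

$$f(x)=\max_{1\le g\le m}\big\{\nu_x(2g+1)-(m-g)2^ph\big\}$$

is a production function with unit influence. On either team it equals the largest number of successes in a block. Every block of $B$ has $h$ members who never succeed, so $u_f(B)\le2^ph-h$. In a block of $A$, all members succeed with probability at least $(p+1)^{-2^ph}\ge k^{-1/2}$. Hence $u_f(A)\ge2^ph(1-e^{-m/\sqrt k})=2^ph-o(1)$. ■

## 5 Algorithms and Their Approximation Guarantees

In this section the distributions are finitely supported and are given explicitly by rational numbers.

### 5.1 Rounding a Fractional Team

**Lemma 3** *There is an absolute constant $C_0$ with the following property. Given $y\in[0,1]^n$ whose coordinates sum to an integer $k\ge3$, one can find in deterministic polynomial time a team $S$ of size $k$, contained in the support of $y$, such that*

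$$\|a_S-a_y\|_\infty\le C_0\log^2k,\qquad\|b_S-b_y\|_\infty\le C_0\log^4k.$$

**Proof** We use the Beck–Fiala theorem [BF81] in the following form. If every column of a matrix $H$ has $\ell_1$-norm at most $\gamma$, then one can find $z\in\{0,1\}^n$ with $\|H(z-y)\|_\infty\le\gamma$ in polynomial time. (One repeatedly moves the fractional coordinates while preserving the rows whose $\ell_1$-mass on them exceeds $\gamma$. There are fewer such rows than fractional coordinates.)

Discard the individuals with $y_i=0$ and pass to the uniform scale with weights $y_i$. Choose $K=2^\ell\in[k,2k)$. For each dyadic interval $I\subseteq[0,1]$ of length at least $1/K$, put $p_i(I)=\mathbf{Pr}[Y_i\in I]$. Give $H$ a row with entries $p_i(I)/(\ell+1)$ for each $I$, and a row with entries $p_i(I)p_i(J)/(\ell+1)^2$ for each ordered pair $I,J$. Every column has $\ell_1$-norm 2. Let $S$ be the support of the rounded vector.

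An interval $[t/K,1]$ is a disjoint union of at most $\ell$ dyadic intervals. At thresholds that are multiples of $1/K$, the errors in $a$ and $b$ are therefore at most $2(\ell+1)^2$ and $2(\ell+1)^4$. By (U1), moving one threshold across one cell changes a fractional total by at most $k/K\le1$. All totals are monotone in the thresholds, so the errors at other thresholds are larger by at most 2. Property (U2) transfers these bounds to the original scale.

The row for $I=[0,1]$ shows that $|S|$ differs from $k$ by at most $2(\ell+1)$. Correct the size by adding or removing arbitrary members of the support. Each such change moves every total by at most 1. ■

### 5.2 Balanced Teams

**Theorem 3** *A pool of $mk$ individuals can be partitioned in deterministic polynomial time into teams $S_1,\dots,S_m$ of size $k$ such that $\Delta(S_i,S_j)\le C\log^5k$ for all $i,j$. For all sufficiently large $k$, there is a pool of $2k$ individuals in which every partition into two teams of size $k$ has a gap of at least $c\log k$.*

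**Proof** Split the pool recursively. Given a group $T$ of $jk$ individuals with $j\ge2$, apply Lemma 3 with $y_i=\lfloor j/2\rfloor/j$ on $T$. Continue with the resulting set and with its complement in $T$.

Let $T'$ be either part, and let its size be $j'k$. Then $j/3\le j'\le2j/3$. The rounding errors of the two parts are opposite, so in both cases

$$\Big\|\frac{b_{T'}}{j'}-\frac{b_T}j\Big\|_\infty\le\frac{3C_0\log^4(jk)}j\le\frac{C\log^4k}{\sqrt j}.$$

The values of $j$ decrease geometrically along each branch. Every final team $S$ thus satisfies $\|b_S-b_N/m\|_\infty\le C\log^4k$, and in the same way $\|a_S-a_N/m\|_\infty\le C\log^2k$. Theorem 1 gives the first claim.

For the second, let $n=2k$. By [NNN12], there are three orderings of $N$ such that every $\pm1$ colouring has a prefix, in one of the orderings, whose sum has absolute value $\Omega(\log n)$. (Their construction is for powers of three. Any remaining elements can be appended to all three orderings.) Let $\pi_h(i)$ be the position of $i$ in ordering $h$, and let $X_i$ be uniform on

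$$\{\pi_1(i),\ n+\pi_2(i),\ 2n+\pi_3(i)\}.$$

Colour the individuals by their teams. The colours sum to zero, so each prefix sum equals $\pm3(a_A(t)-a_B(t))$ for some $t$. Claim 1 of Theorem 2 completes the proof. ■

The algorithm does not use the production function, and its guarantee does not depend on the number of teams. By comparison, a random split of a pool with $k$ sure successes and $k$ sure failures has an expected gap of order $\sqrt k$.

### 5.3 Team Selection

The next algorithm guesses a small core of the optimal team. It then looks for a team whose scores match those of many replicas of the core.

**Theorem 4** *Let $C\log^8k\le r\le k$, where $C$ is a sufficiently large absolute constant. One can compute a list of $n^{O((k/r)\log^2k)}$ teams of size $k$ such that every team $S^*$ of size $k$ has $\Delta(S,S^*)\le r/2$ for some listed team $S$.*

*Consequently, given a value oracle for a production function $f$ with unit influence, one can find a team $S$ with*

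$$u_f(S)\ge\max_{|S^*|=k}u_f(S^*)-r$$

*with probability at least $2/3$. Both computations take time $n^{O((k/r)\log^2k)}$ times a polynomial in the input size.*

**Proof** Let $j=\lceil C_1(k/r)\log^2k\rceil$ for a constant $C_1\ge3$ chosen below, and let $h=k/j$. The range of $r$ ensures that $3\le j\le k$. For each set $T\subseteq N$ of size $j$, look for $y\in[0,1]^n$ satisfying

$$\sum_iy_i=k,\qquad\|a_y-ha_T\|_\infty\le C_0h\log^2k,\qquad\|b_y-hb_T\|_\infty\le C_0h\log^4k.\tag{4}$$

Only thresholds in the union of the supports matter, so (4) is a linear program of polynomial size. If it is feasible, round a solution by Lemma 3 and add the resulting team to the list. The list has at most $n^j$ entries.

Fix $S^*$. Apply Lemma 3 to the vector $\mathbf 1_{S^*}/h$, whose coordinates sum to $j$. It gives a set $T$ for which $y=\mathbf 1_{S^*}$ satisfies (4). By the triangle inequality, the team $S$ listed for this $T$ has

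$$\|a_S-a_{S^*}\|_\infty\le3C_0h\log^2k,\qquad\|b_S-b_{S^*}\|_\infty\le3C_0h\log^4k.$$

By Theorem 1, there is an absolute constant $C_2$ such that

$$\Delta(S,S^*)\le C_2\big(h\log^2k+\sqrt h\log^5k\big)\le2C_2\big(h\log^2k+\log^8k\big).$$

Since $h\log^2k\le r/C_1$, this is at most $r/2$ when $C_1$ and then $C$ are large enough.

The values of $f$ lie in an interval of length $k$. By Hoeffding's inequality, $O(k^2j\log n)$ samples per team estimate all listed utilities within $r/4$, with probability at least $2/3$. Output the team with the largest estimate. ■

An additive guarantee is unaffected by subtracting a hiring cost. Suppose that the cost depends only on team size, as in [VY16]. Running the algorithm for each size up to $k$, with a smaller failure probability, then maximizes profit over these sizes within $O(r)$. This requires no assumption on the ratio of utility to cost.

### 5.4 A Matching Lower Bound

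**Theorem 5** *Let $1\le r\le k/64$ and $m=\lfloor k/(64r)\rfloor$. There is an explicit pool of at most $k^2$ individuals with the following property. Suppose that an algorithm finds a team within $r$ of the optimum, with probability at least $2/3$, for every production function $f$ with unit influence. Then it makes at least $\frac23e^{m/8}-1$ queries in the worst case, even if it may query both $f$ and $u_f$.*

**Proof** The pool has $k$ individuals of each type $j\in\{0,\dots,m\}$. An individual of type $j$ performs $m-j$ or $m+j$ with equal probability. For $1\le j\le m$, put

$$\kappa_j(x)=\nu_x(m+j)+k-\nu_x(m-j+1).$$

For every team $S$, the value $\kappa_j(X_S)$ is not random: it is the number of members of type at least $j$. The function

$$f_0(x)=\frac1{4m}\sum_{t=1}^{2m}\nu_x(t)$$

gives every team the utility $k/4$.

By the Gilbert–Varshamov bound, there is a set $\mathcal C\subseteq\{0,1\}^m$ of size at least $e^{m/8}$ whose pairwise Hamming distances are at least $m/4$. Let $h=\lfloor k/m\rfloor$, so that $h>32r$. For $\sigma\in\mathcal C$, put $\theta_j^\sigma=h(m-j+\sigma_j)$ and

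$$f_\sigma(x)=f_0(x)+\Big(\frac h{32}-\frac1{4m}\sum_{j=1}^m|\kappa_j(x)-\theta^\sigma_j|\Big)^+.$$

Each count $\nu_x(t)$ with $1\le t\le2m$ occurs in exactly one $\kappa_j$. Raising one count by 1 therefore changes $f_\sigma$ by an amount in $[0,1/(2m)]$. Raising one performance raises each of the $2m$ counts by at most 1. Hence $f_\sigma$ is a production function with unit influence.

Since $k\ge\theta^\sigma_1\ge\dots\ge\theta^\sigma_m\ge0$, some team has $\kappa=\theta^\sigma$. Its utility is $k/4+h/32>k/4+r$. A successful algorithm must therefore output a team on which the second term of $f_\sigma$ is positive. The regions where these terms are positive are disjoint for distinct $\sigma$, because $\|\theta^\sigma-\theta^{\sigma'}\|_1/(4m)\ge h/16$.

Fix the random bits of an algorithm that makes at most $q$ queries, and run it on $f_0$. Its queries and its output meet at most $q+1$ of the regions. For every other $\sigma$, the run on $f_\sigma$ is identical and fails. For a uniformly random $\sigma$, the success probability is thus at most $(q+1)e^{-m/8}$. ■

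The functions $f_\sigma$ need not be submodular, so this lower bound does not apply to that subclass.

## 6 Conclusion

With independent scalar performances, the totals of two-replica test scores determine the output of a team up to polylogarithmically many members, for all symmetric monotone production functions at once. One replica does not suffice, and any larger fixed number improves the worst case by at most logarithmic factors. The comparison is stable under errors in the totals. This stability gives balanced teams in polynomial time, and a selection algorithm whose exponent is optimal up to logarithmic factors for black-box production functions with unit influence.

We have not determined the exact powers of the logarithm. The gap for equal scores lies between the orders $\log k$ and $\log^{7/2}k$, and the gap for balanced partitions lies between $\log k$ and $\log^5k$. Our network construction uses the ordering of the real line, and we leave open its extension to individuals with several skills.

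## References

[BF81] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1):1–8, 1981.

[CCK15] V. Chernozhukov, D. Chetverikov, and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162, 2015.

[CK91] E. Carlen and P. Krée. $L^p$ estimates on iterated stochastic integrals. *Annals of Probability*, 19(1), 1991.

[DDKT16] C. Daskalakis, A. De, G. Kamath, and C. Tzamos. A size-free CLT for Poisson multinomials and its applications. In *Proc. of ACM STOC '16*, 2016.

[DKS16] I. Diakonikolas, D. Kane, and A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. In *Proc. of ACM STOC '16*, 2016.

[DP15] C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields*, 162, 2015.

[EMZ20] R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 48(5), 2020.

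[ER70] P. Erdős and A. Rényi. On a new law of large numbers. *Journal d'Analyse Mathématique*, 23, 1970.

[GNS26] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

[KMT75] J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 32, 1975.

[KR15] J. Kleinberg and M. Raghu. Team performance with test scores. In *Proc. of ACM EC '15*, 2015.

[Liu26] Y. Liu. A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints. arXiv:2609.03685, 2026.

[LMM03] R. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *Proc. of ACM EC '03*, 2003.

[LVY23] D. Lee, M. Vojnović, and S.-Y. Yun. Test score algorithms for budgeted stochastic utility maximization. *INFORMS Journal on Optimization*, 2023.

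[MNPR20] A. Mehta, U. Nadav, A. Psomas, and A. Rubinstein. Hitting the high notes: subset selection for maximizing expected order statistics. In *Proc. of NeurIPS '20*, 2020.

[NNN12] A. Newman, O. Neiman, and A. Nikolov. Beck's three permutations conjecture: a counterexample and some consequences. In *Proc. of FOCS '12*, 2012.

[SRS18] A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. In *Proc. of SODA '18*, 2018. arXiv:1708.01632.

[SS21] D. Segev and S. Singla. Efficient approximation schemes for stochastic probing and prophet problems. In *Proc. of ACM EC '21*, 2021.

[SVY21] S. Sekar, M. Vojnović, and S.-Y. Yun. A test score-based approach to stochastic submodular optimization. *Management Science*, 67(2), 2021.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[VW22] M. Vojnović and Y. Wang. Sketching stochastic valuation functions. arXiv:2202.00190, 2022.

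[VY16] M. Vojnović and S.-Y. Yun. On the team selection problem. Technical Report MSR-TR-2016-7, Microsoft Research, 2016.

## A Proof of Lemma 2

We follow the construction of [EMZ20], and estimate its error in spectral norm rather than in trace. Write $\|\cdot\|_q$ for the $L^q$-norm of a real random variable.

### A.1 Square Roots of Random Matrices

**Lemma 4** *Let $\Gamma=\sum_{i=1}^k\Gamma_i$, where the $\Gamma_i$ are independent $m\times m$ matrices with $0\preceq\Gamma_i\preceq I$. Let $\bar\Gamma=\mathbf E\Gamma$ and $\delta=\|\Gamma^{1/2}-\bar\Gamma^{1/2}\|$. Then $\|\delta\|_q\le Cq^{3/2}$ for every $q\ge2+\log(km)$.*

**Proof** For $z>0$, put

$$T_i=(\bar\Gamma+zI)^{-1/2}\Gamma_i(\bar\Gamma+zI)^{-1/2},\qquad\varepsilon_z=\Big\|\sum_i(T_i-\mathbf ET_i)\Big\|.$$

We have $0\preceq T_i\preceq I/z$ and $\sum_i\mathbf ET_i^2\preceq I/z$. The matrix Bernstein inequality [Tro12] gives

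$$\mathbf{Pr}[\varepsilon_z\ge x]\le2m\exp\Big(-\frac{zx^2}{2+2x/3}\Big).$$

Hence $\|\varepsilon_z\|_q\le C\sqrt{q/z}$ for $z\ge q$.

Let $J_z=(\bar\Gamma+zI)^{-1}-(\Gamma+zI)^{-1}$. We always have $\|J_z\|\le1/z$ and $\|J_z\|\le k/z^2$. We also have $\|J_z\|\le2\varepsilon_z/z$. For $\varepsilon_z\le1/2$ this follows from the Neumann series, and otherwise it follows from the first bound. Now use the identity

$$\Gamma^{1/2}-\bar\Gamma^{1/2}=\frac1\pi\int_0^\infty z^{1/2}J_z\,dz.$$

Minkowski's inequality gives

$$\|\delta\|_q\le\int_0^qz^{-1/2}dz+C\sqrt q\int_q^{q+k^2}\frac{dz}z+\int_{k^2}^\infty kz^{-3/2}dz\le Cq^{3/2}.\qquad■$$

### A.2 Sums of Bounded Vectors

**Lemma 5** *Let $\xi_1,\dots,\xi_k$ be independent, finitely supported random vectors in the unit ball of $\mathbf R^m$. Then $\Xi=\sum_i(\xi_i-\mathbf E\xi_i)$ can be coupled with a centred Gaussian vector $G$ of the same covariance so that*

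$$\|\langle\theta,\Xi-G\rangle\|_q\le Cq^{5/2}\|\theta\|$$

*for all $\theta\in\mathbf R^m$ and all $q\ge2+\log(km)$.*

**Proof** We first embed $\xi_i$ in a one-dimensional Brownian motion $B_i$. Maintain a set $V$ of possible values, initially the support, and start at the mean. If $|V|>1$, choose an extreme point $v$ of $V$ by a fixed rule, and let $v'$ be the conditional mean on $V\setminus\{v\}$. Then $v\ne v'$, and the current position lies between them. Move along this segment as a standard Brownian motion until an endpoint is reached. Replace $V$ by $\{v\}$ or by $V\setminus\{v\}$ accordingly, and repeat.

The exit probabilities equal the conditional probabilities, so the final position has the law of $\xi_i$. We may thus write

$$\xi_i-\mathbf E\xi_i=\int_0^\infty e_i(t)\,dB_i(t),$$

where $e_i(t)$ is a unit vector before a stopping time $\tau_i$ and is zero afterwards. The position stays in the unit ball, and its squared norm minus $\min(t,\tau_i)$ is a martingale. The conditional expected remaining time is therefore always at most 1. Iterating Markov's inequality gives $\mathbf{Pr}[\tau_i>t]\le2^{1-t/2}$.

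Take these embeddings independent. Put $\Gamma(t)=\sum_ie_i(t)e_i(t)^\top$ and $\bar\Gamma(t)=\mathbf E\Gamma(t)$. With $B'$ an independent Brownian motion in $\mathbf R^m$, define

$$d\tilde B=(\Gamma^+)^{1/2}\sum_ie_i\,dB_i+(I-\Gamma\Gamma^+)\,dB'.$$

By Lévy's characterization, $\tilde B$ is a standard Brownian motion, and $\Xi=\int_0^\infty\Gamma(t)^{1/2}d\tilde B$. Set

$$G=\int_0^\infty\bar\Gamma(t)^{1/2}d\tilde B.$$

This vector is Gaussian, with covariance $\int_0^\infty\bar\Gamma(t)\,dt=\mathrm{Cov}(\Xi)$.

Let $\delta_t=\|\Gamma(t)^{1/2}-\bar\Gamma(t)^{1/2}\|$. For continuous martingales, the Burkholder–Davis–Gundy inequality holds in $L^q$ with constant $2\sqrt q$ [CK91]. Together with Minkowski's inequality, it gives

$$\|\langle\theta,\Xi-G\rangle\|_q\le2\sqrt q\,\|\theta\|\Big(\int_0^\infty\|\delta_t\|_q^2\,dt\Big)^{1/2}.\tag{5}$$

Put $\mu_t=2k\,2^{-t/2}$. Then $\mathbf{Pr}[\Gamma(t)\ne0]\le\mu_t$ and $\|\bar\Gamma(t)\|\le\mu_t$. Splitting on the event $\Gamma(t)=0$ and applying the Cauchy–Schwarz inequality gives

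$$\|\delta_t\|_q\le\mu_t^{1/2}+\|\delta_t\|_{2q}\,\mu_t^{1/(2q)}.$$

Use this bound and Lemma 4 when $\mu_t\le1$, and Lemma 4 alone otherwise. We obtain

$$\|\delta_t\|_q^2\le Cq^3\min(1,\mu_t)^{1/q}.$$

Since $\int_0^\infty\min(1,\mu_t)^{1/q}dt\le Cq$, the claim follows from (5). ■

### A.3 Threshold Counts

Write $K=2^\ell$. For $z\in\{0,\dots,K-1\}$, let $\phi(z)\in\mathbf R^{2K-1}$ indicate the $\ell+1$ dyadic intervals that contain $z$. The vectors $\xi_i=\phi(Z_i)/\sqrt{\ell+1}$ have unit length.

The set $\{t,\dots,K-1\}$ is a disjoint union of at most $\ell$ dyadic intervals. Hence $M(t)=\langle\theta_t,\sum_i\xi_i\rangle$ for a vector $\theta_t$ with $\|\theta_t\|\le\ell+1$.

Apply Lemma 5 with $q=10\log k$. The variables $\langle\theta_t,G\rangle$ form a centred Gaussian vector with the covariance of $M$. By Markov's inequality, each of them differs from $M(t)-\mathbf EM(t)$ by more than $eCq^{5/2}(\ell+1)$ with probability at most $e^{-q}$. This threshold is $O(\log^{7/2}k)$. A union bound over fewer than $4k$ values of $t$ proves Lemma 2. ■
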